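# Lower Bounds for the Lagrangian Algorithm for the Generalized, Multiple Depot Hamiltonian Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rathinam and Sengupta proposed a Lagrangian algorithm for the metric Generalized, Multiple Depot Hamiltonian Path Problem with at most $p$ salesmen, and stated that its approximation ratio is $\frac32$. We show that the ratio is unbounded, and that it lies between $2p-6$ and $2p+4$ if a minimal optimal multiplier is used. Selecting a cheapest optimal forest gives a ratio of exactly 2. No selection of the optimal multiplier and forest gives a ratio below $\frac{23}{15}$ when $p$ is unrestricted and ties in the sequencing step are broken arbitrarily.

**Keywords**

Hamiltonian path, multiple depots, Lagrangian relaxation, worst-case analysis.

## I. Introduction

Rathinam and Sengupta [1] announced a $\frac32$-approximation algorithm for the Generalized, Multiple Depot Hamiltonian Path Problem (GMDHPP). This paper shows that their guarantee does not hold and studies how much of it can be recovered. The input of GMDHPP consists of $k$ depots with one salesman each, $n$ destinations, metric costs and an integer $p\ge1$. One seeks paths such that

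- they start at distinct depots, end anywhere, and number at most $p$,
- every destination lies on exactly one of them, and
- their total cost is as small as possible.

An algorithm has to divide the destinations among the salesmen (*partitioning*) and order the destinations of each salesman (*sequencing*). Partitioning by a minimum cost forest and doubling its edges gives a ratio of 2 (see [1]).

The closest lower bounds we know concern closed tours. Extensions of Christofides' algorithm have tight ratios $2-\frac1k$ for $k$ depots [4], and $2-\frac1{2p}$ when only $p$ depots may be used [5]. The subtour relaxation for multiple depot tours has an integrality gap approaching 2 [6], although a ratio of $1+1/\sqrt2$ has now been obtained [7]. These lower bounds do not carry over to paths with free ends, and we know of no published counterexample to [1]. A later article by its authors on two depots [8] is not examined here.

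### A. Review of the Lagrangian algorithm

The algorithm of [1] has two stages.

1. *Partitioning:* Regard a solution as a forest with degree constraints, and penalize these constraints in the manner of Held and Karp [3]. Compute an optimal multiplier and a forest that is optimal for it. Each salesman receives the destinations of his tree.
2. *Sequencing:* Apply Hoogeveen's single salesman algorithm [2] to each part.

The analysis depends on Proposition II.3 of [1], according to which the Lagrangian bounds of the parts add up to the Lagrangian bound of the instance. Equation (40) in its proof restricts the inner minimization to forests that induce the chosen partition. This preserves the value at the chosen multiplier, but it can raise the value at other multipliers. The argument therefore shows only that the sum is *at least* the bound of the instance, while the analysis needs the opposite inequality.

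### B. Our approach

Many forests can be optimal for one multiplier, so one might hope to repair the algorithm by choosing among them carefully. We consider three choices.

- **An arbitrary optimal forest.** The penalties can make very long and very short edges equally attractive. Each salesman may then travel almost twice the optimal cost of the whole fleet (Proposition IV.2). For minimal multipliers, we prove an upper bound on the ratio that matches this example up to an additive constant (Proposition IV.1).
- **A cheapest optimal forest.** This gives a ratio of 2, which is tight already for two depots (Proposition IV.3).
- **The best optimal forest.** We construct instances with a unique optimal multiplier on which every optimal forest induces a poor partition (Propositions IV.4 and IV.5).

These are limits of the method. They do not exclude a different $\frac32$-approximation algorithm for GMDHPP.

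## II. Problem formulation

Let $D$ be the set of depots, $U$ the set of destinations, and $V=D\cup U$. The costs $C_{uv}$ are positive, rational and symmetric, and they satisfy the triangle inequality. We write $C(F)$ for the cost of an edge set $F$, and $\pi(S)=\sum_{u\in S}\pi_u$.

A *constrained forest* is a forest spanning $V$ that has exactly one depot in each tree and at most $p$ edges incident to depots. We direct each tree away from its depot and let $\kappa_F(u)$ be the number of children of $u$. The feasible solutions of GMDHPP are the constrained forests with $\kappa_F(u)\le1$ for all $u$. Their minimum cost is $C^{opt}$.

For a multiplier $\pi\in\mathbb R^V_{\ge0}$, define

$$\Lambda(F,\pi)=C(F)+\sum_{u\in V}\pi_u(\kappa_F(u)-1)=\sum_{(u,v)\in F}(C_{uv}+\pi_u)-\pi(V). \tag{1}$$

Let $w(\pi)$ be the minimum of $\Lambda(F,\pi)$ over all constrained forests, and let $w^*=\max_{\pi\ge0}w(\pi)$. This is the Lagrangian dual of [1], since $\kappa_F(u)-1$ is the degree minus 1 at a depot and the degree minus 2 at a destination. Clearly $w^*\le C^{opt}$.

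A forest attaining $w(\pi)$ is *$\pi$-optimal*. A multiplier attaining $w^*$ is *optimal*. An optimal multiplier is *minimal* if no coordinate can be lowered without losing optimality. For example, an optimal multiplier with the smallest sum is minimal.

Suppose that $(u,v)\in F$ and that $u'$ is a destination outside the subtree of $v$. Replacing $(u,v)$ by $(u',v)$ gives another constrained forest. Hence, if $F$ is $\pi$-optimal,

$$C_{uv}+\pi_u\le C_{u'v}+\pi_{u'}. \tag{2}$$

**Proposition II.1:** There is a distribution on constrained forests, with rational probabilities, such that $\mathbb E\,C(F)=w^*$ and $\mathbb E\,\kappa_F(u)\le1$ for all $u$. For any such distribution and any optimal $\pi$, every forest in the support is $\pi$-optimal, and $\pi_u=0$ whenever $\mathbb E\,\kappa_F(u)<1$.

*Proof:* Minimizing $\mathbb E\,C(F)$ subject to $\mathbb E\,\kappa_F\le1$ is a feasible rational linear program whose dual is $\max_{\pi\ge0}w(\pi)$. This proves the first claim. The second follows because equality must hold throughout

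$$w^*\le\mathbb E\,\Lambda(F,\pi)=w^*+\sum_u\pi_u(\mathbb E\,\kappa_F(u)-1)\le w^*.\qquad\blacksquare$$

In particular, suppose that $w^*=C^{opt}$ and that $\pi$ is optimal. Then every optimal solution is $\pi$-optimal, and $\pi$ vanishes at the last vertex of each of its paths.

**Proposition II.2:** If $\pi$ is a minimal optimal multiplier, then

$$\pi_u\le\pi_v+C_{uv}\quad\text{for all distinct }u\in V,\ v\in U, \tag{3}$$

and $\pi(D)\le w^*$.

*Proof:* Suppose that $\pi_u>\pi_v+C_{uv}$. If $u$ has two children in a $\pi$-optimal forest, then one of them, $b$, does not have $v$ in its subtree. But

$$C_{vb}+\pi_v\le C_{ub}+C_{uv}+\pi_v<C_{ub}+\pi_u,$$

contrary to (2). So $\kappa_F(u)\le1$ in every $\pi$-optimal forest, and lowering $\pi_u$ does not lower the value of any such forest. All other forests have value strictly above $w^*$. As $\pi_u>0$, we can lower $\pi_u$ slightly and keep optimality. This contradiction proves (3).

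Now take the distribution of Proposition II.1. It satisfies $\pi_u\,\mathbb E\,\kappa_F(u)=\pi_u$ for all $u$. Therefore

$$\pi(D)=\mathbb E\sum_{(u,v)\in F}(\pi_u-\pi_v)\le\mathbb E\,C(F)=w^*.\qquad\blacksquare$$

The next result is an analogue of the monotonicity of the Held–Karp bound [9]. Its proof uses splitting off in the way introduced for such bounds by Goemans and Bertsimas [10].

**Proposition II.3:** Let $\pi$ be a minimal optimal multiplier and let $\emptyset\ne B\subseteq U$. There are a forest $\Phi_B$ with vertex set $B$, and a set $R_B$ consisting of one vertex from each of its trees, such that $C(\Phi_B)+\pi(R_B)\le w^*$.

*Proof:* See the appendix. ∎

## III. Approximation ratio of the algorithm for GMDHPP

The algorithm *approx* of [1] first finds an optimal multiplier $\pi$ and a $\pi$-optimal forest $F$. For the vertex set $P_i$ of each nontrivial tree of $F$, it then performs the following steps.

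1. Compute a minimum spanning tree $T_i$ on $P_i$.
2. Let $S_i$ consist of the destinations of odd degree in $T_i$, together with the depot if its degree is even. Compute a cheapest matching $M_i$ on $S_i$ that leaves exactly one vertex exposed.
3. Take an Eulerian path of $T_i+M_i$ from the depot, first deleting an edge at the depot if all degrees are even. Skip repeated visits.

Let $C^{approx}$ be the cost of the output. Let $C^{seq}(F)$ be the least cost of a solution in which each salesman visits exactly the destinations of his tree in $F$. Any even set of vertices of a tree can be paired by edge-disjoint paths in that tree, so $C(M_i)\le C(T_i)$. Hence

$$C^{seq}(F)\le C^{approx}\le2\sum_iC(T_i). \tag{4}$$

A lower bound on $C^{seq}(F)$ applies to every sequencing method. We can now state our main result.

**Theorem III.1:** Let $\eta>0$.

**(a)** If $\pi$ is a minimal optimal multiplier, every run of *approx* satisfies $C^{approx}\le(2p+4)C^{opt}$. For each $p\ge2$, there are an instance with $k=p$ and a forest $F$, which is $\pi$-optimal for every optimal $\pi$, such that

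$$\frac{C^{seq}(F)}{C^{opt}}>2p-6+\frac{12}{p+2}-\eta.$$

**(b)** If $\pi$ is optimal and $F$ minimizes $C(F)$ among the $\pi$-optimal forests, then $C^{approx}\le2C^{opt}$. There is an instance with $k=p=2$ on which every such pair has $C^{seq}(F)>(2-\eta)C^{opt}$.

**(c)** There is an instance with a unique optimal multiplier $\pi$ such that, for every $\pi$-optimal forest, the ties in steps 1–3 can be broken so that

$$C^{approx}>\left(\tfrac{23}{15}-\eta\right)C^{opt}.$$

There is also an instance with a unique optimal multiplier $\pi$ on which every $\pi$-optimal forest has $C^{seq}(F)>(\frac43-\eta)C^{opt}$. In both instances, $k$ and $p$ depend on $\eta$.

Since $\frac{23}{15}>\frac32$, no rule for selecting $\pi$ and $F$, whatever its running time, restores the guarantee stated in [1]. We do not know whether the constants in (c) are best possible.

The upper bound in (a) fails without minimality, even for $p=1$. Place a depot $d$ and three destinations at mutual distance 1, and a second depot at distance $R>1$ from all four. Set $\pi_d=R-1$ and all other multipliers to zero. Every constrained forest has a depot edge, so (1) gives $w(\pi)\ge3=C^{opt}$, and $\pi$ is optimal. A path through the destinations from the second depot is $\pi$-optimal and costs $R+2$.

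## IV. Proof of theorem III.1

### A. Bound on the cost of spanning trees

**Proposition IV.1:** If $\pi$ is a minimal optimal multiplier and $F$ is $\pi$-optimal, then $\sum_iC(T_i)\le(p+2)w^*$.

*Proof:* Put $\hat C_{uv}=C_{uv}+\pi_u-\pi_v$. By (1) and Proposition II.2,

$$\hat C(F)=w^*+\pi(D)\le2w^*,$$

and $\hat C_{uv}\ge0$ whenever $u$ and $v$ are destinations.

Deleting the depots from $F$ leaves at most $p$ trees. Apply Proposition II.3 to the vertex set $B$ of each of them. Let $F'$ be the union of the paths in $F$ from the depots to the vertices of all the sets $R_B$. Each $R_B$ is nonempty, so $F'$ contains every depot edge of $F$. Therefore $\hat C(F')\le\hat C(F)$.

In the sum $\sum_{(u,v)\in F'}(\pi_v-\pi_u)$, a multiplier has a positive coefficient only at a destination of $F'$ that has no child in $F'$. That coefficient is 1, and the destination lies in some $R_B$. Thus

$$C(F')\le2w^*+\sum_B\pi(R_B).$$

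The union of $F'$ and the forests $\Phi_B$ connects each $P_i$ using only edges inside $P_i$. Its cost is at most

$$2w^*+\sum_B\bigl(\pi(R_B)+C(\Phi_B)\bigr)\le(p+2)w^*.\qquad\blacksquare$$

### B. Lower bound for an arbitrary optimal forest

Fix $p\ge2$ and $0<\varepsilon<1$. For $j=1,\dots,p$, *group* $j$ consists of a depot $d_j$ and destinations $v_{j1},\dots,v_{jp}$. There are $p+1$ further destinations $z_0,\dots,z_p$, called *hubs*. The cost is $\varepsilon$ within a group, 1 between a hub and a vertex of any group, and 2 otherwise. These costs are metric.

**Proposition IV.2:** This instance has $C^{opt}=p+2+(p^2-1)\varepsilon$. It has a forest $F$ that is $\pi$-optimal for every optimal $\pi$ and satisfies $C^{seq}(F)\ge2p(p-1)$.

*Proof:* Let $\pi^\circ$ be 0 on the hubs and $1-\varepsilon$ elsewhere. Then $C_{uv}+\pi^\circ_u$ is at least 1 if $v$ is a destination in a group, and at least $2-\varepsilon$ if $v$ is a hub. Equality holds for all edges of cost $\varepsilon$ or 1. By (1),

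$$w(\pi^\circ)\ge p^2+(p+1)(2-\varepsilon)-(p^2+p)(1-\varepsilon)=p+2+(p^2-1)\varepsilon.$$

For a solution of this cost, let each salesman visit his own group in any order and finish at a hub. Insert the remaining hub between two consecutive destinations of any one group. It follows that $w^*=C^{opt}$ has the stated value and that all these solutions are optimal.

Let $\pi$ be any optimal multiplier. Every hub ends a path in some optimal solution, so $\pi$ vanishes on the hubs. Let $u$ and $v$ be distinct destinations of one group.

- Some optimal solution contains $(u,v)$. Applying (2), with $u'$ the last hub of another path, gives $\varepsilon+\pi_u\le1$.
- Some optimal solution visits $u,z_0,v$ consecutively. Applying (2) to $(z_0,v)$, with $u$ as the new parent, gives $1\le\varepsilon+\pi_u$.

Hence $\pi$ agrees with $\pi^\circ$ on $U$.

Let the $i$th tree of $F$ consist of $(d_i,v_{ii})$, $(v_{ii},z_i)$ and the edges $(z_i,v_{ji})$ for $j\ne i$. Add $(v_{11},z_0)$ to the first tree. All these edges cost $\varepsilon$ or 1, so $\Lambda(F,\pi^\circ)=w^*$. Each depot has exactly one child, so the depot multipliers do not affect the value of $F$. Thus $\Lambda(F,\pi)=w^*$.

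Finally, each of the $p$ salesmen must visit $p$ destinations at mutual distance 2. ∎

Since $\frac{2p(p-1)}{p+2}=2p-6+\frac{12}{p+2}$, part (a) follows from (4), Proposition IV.1, and Proposition IV.2 with small $\varepsilon$.

### C. Bounds for a cheapest optimal forest

**Proposition IV.3:** Part (b) of Theorem III.1 holds.

*Proof:* By Proposition II.1, some $\pi$-optimal forest costs at most $w^*$. A cheapest one therefore satisfies $\sum_iC(T_i)\le C(F)\le w^*$, and (4) gives the upper bound.

For the lower bound, fix $q\ge2$ and $0<\varepsilon<\frac12$. For $i=1,2$, take a depot $d_i$, a destination $z_i$, and a set $L_i$ of $q$ further destinations. The costs are shortest path distances in the graph with the following edges:

- $d_iz_i$, of cost $\frac12$;
- all edges from $z_i$ to $L_i$, of cost $1-\varepsilon$;
- all edges between $L_1$ and $L_2$, of cost 1.

Let $\pi^\circ$ be $\varepsilon$ on $z_1,z_2$ and zero elsewhere. Then $C_{uv}+\pi_u^\circ$ is at least 1 for $v\in L_1\cup L_2$, and at least $\frac12$ for $v\in\{z_1,z_2\}$. So $w(\pi^\circ)\ge2q+1-2\varepsilon$.

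This cost is attained as follows. One salesman visits his $z_i$ and any one vertex of $L_i$. The other visits $z_{3-i}$ and then alternates between $L_{3-i}$ and the rest of $L_i$. Hence $w^*=C^{opt}=2q+1-2\varepsilon$.

Let $\pi$ be optimal. Every vertex of $L_1\cup L_2$ ends a path in one of these solutions, so $\pi$ vanishes there. Apply (2) to the last edge of the short path, with a new parent in $L_{3-i}$. This gives $\pi_{z_i}\le\varepsilon$. Apply it to the last edge of the long path, with new parent $z_{3-i}$. This gives $\pi_{z_{3-i}}\ge\varepsilon$. Both inequalities hold for $i=1,2$, so $\pi=\pi^\circ$ on $U$.

Let $F$ join $d_i$ to $z_i$ and $z_i$ to all of $L_i$, for $i=1,2$. Each depot has one child, so $\Lambda(F,\pi)=\Lambda(F,\pi^\circ)=w^*$. Every destination is entered by its unique cheapest edge, so $F$ is the unique cheapest constrained forest. Vertices of the same $L_i$ are at distance $2-2\varepsilon$, which gives

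$$C^{seq}(F)\ge2(q-1)(2-2\varepsilon).$$

Now take $q$ large and $\varepsilon$ small. ∎

### D. Lower bounds for every optimal forest

Fix integers $\ell\ge2$ and $m\ge0$, and a rational $\varepsilon>0$. Put $\gamma=1+\varepsilon$. We build a graph $H$ from three kinds of pieces.

- There are two *chains*. A chain has vertices $s_0,\dots,s_m$ and $a_j,b_j$ for $1\le j\le m$. Its $j$th *diamond* consists of the five edges
$$s_{j-1}a_j,\quad s_{j-1}b_j,\quad a_jb_j,\quad b_js_j,\quad s_{j-1}s_j.$$
The vertex $s_0$ is the *start* of the chain. Superscripts 1 and 2 distinguish the two chains.
- There are two *tails*, the paths $t^i_1,\dots,t^i_\ell$ for $i=1,2$.
- There is one *link*, the path $r_1,\dots,r_\ell$.

Join the pieces by the triangles $\{s^1_m,t^1_1,r_1\}$ and $\{s^2_m,t^2_1,r_\ell\}$. Chain edges cost 1, and all other edges cost $\gamma$. The graph has $N=6m+3\ell+2$ vertices.

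Long paths meeting in triangles are familiar from the standard $\frac43$ example for the subtour relaxation. The chains serve the same purpose as Hoogeveen's example for two fixed ends [2], which is to make the matching expensive.

Let $\beta_v=1$ for chain vertices and $\beta_v=\gamma$ for the others. The instance is defined as follows.

1. The destinations are the vertices of $K$ copies of $H$.
2. Any two copies of the same vertex are joined by an edge of cost $1+2\varepsilon$.
3. Each destination $v$ has two depots of its own. Each is attached to $v$ by an edge of cost $\beta_v-\frac34$ if $v$ is a start, and $\beta_v-\frac12$ otherwise.
4. The costs are shortest path distances, and $p=2K+1$.

Distances within a copy equal those in $H$, since projecting a path to $H$ does not lengthen it. One salesman can visit all copies of one vertex, then all copies of another, and so on. Hence

$$C^{opt}\le(1+2\varepsilon)KN+\gamma N^2. \tag{5}$$

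A *part of type $(g,h)$*, where $g\ge h\ge0$, consists of a chain, a depot of its start, and two disjoint paths in $H$ leaving $s_m$. These paths are called *legs*, and they have $g$ and $h$ further vertices. We require that the $i$th vertex of a leg is at distance $i\gamma$ from $s_m$, and at distance $(i+j-1)\gamma$ from the $j$th vertex of the other leg.

**Proposition IV.4:** The only optimal multiplier is $\pi=0$. Every $0$-optimal forest divides at least $K-1$ of the copies into two parts each, whose types are

$$(\ell,j)\text{ and }(\ell,\ell-j)\text{ for some }0\le j\le\ell,\qquad\text{or}\qquad(2\ell,\ell)\text{ and }(0,0). \tag{6}$$

*Proof:* The edge entering a destination $v$ costs at least $\beta_v$ unless it comes from a depot of $v$. There are $2K$ starts and at most $2K+1$ depot edges. Every constrained forest therefore costs at least

$$\sum_{v\in U}\beta_v-\tfrac34\cdot2K-\tfrac12.$$

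Equality holds exactly when

- all starts and one further destination are entered from their own depots, and
- every other destination $v$ is entered by an edge of cost $\beta_v$ in its own copy of $H$.

We construct such forests. In every copy, follow each chain in the order $s_0,a_1,b_1,s_1,a_2,\dots,s_m$. Attach the first tail to $s^1_m$, and also attach the path $r_1,\dots,r_\ell,t^2_1,\dots,t^2_\ell$ to $s^1_m$. Call the result $F_1$, and call its mirror image $F_2$. Each vertex $s_m^i$ has two children in one of these forests and none in the other. Every other vertex has at most one child in each.

Choose $F_1$ or $F_2$ with equal probability and delete one edge. Attach the head of that edge, and every start, to one of its two depots chosen uniformly at random. The resulting forest attains the lower bound, so it costs $w(0)$. The expected number of children is at most $\frac12$ at each depot and at most 1 at each destination. For any prescribed destination $u$, we can make this expectation smaller than 1 by deleting an edge leaving $u$ whenever there is one. Thus, if $\pi_u>0$ for some $u\in V$, a suitable distribution gives

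$$w(\pi)\le\mathbb E\,\Lambda(F,\pi)<w(0).$$

This proves the first claim.

Now take any $0$-optimal forest. In all copies but one, it consists of two trees that use edges of $H$ and are rooted at the starts. Each chain vertex other than a start has its parent in the same chain, so each tree contains its whole chain. By connectivity, the first tree contains an initial segment of the link, the second contains the rest, and each tail lies in a single tree.

If each tail lies with the chain on its own side, we obtain the first alternative in (6). Otherwise one tree contains the whole link and both tails, which is the second alternative. ∎

**Proposition IV.5:** Part (c) of Theorem III.1 holds.

*Proof:* In both alternatives of (6), the two values of $g$ add up to $2\ell$ and the two values of $h$ add up to $\ell$.

First take $m=2\ell$, so that $N=15\ell+2$ and $g\le m$. By Lemma V.1 in the appendix, steps 1–3 can produce a path of cost at least $\frac92m+\frac32g+2h-2$ on a part of type $(g,h)$. The two parts of a copy then cost at least

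$$9m+3\ell+2\ell-4=23\ell-4.$$

By (5), every $0$-optimal forest admits a run with

$$\frac{C^{approx}}{C^{opt}}\ge\frac{(K-1)(23\ell-4)}{(1+2\varepsilon)KN+\gamma N^2}.$$

The right side tends to $\frac{23}{15}$ as $K\to\infty$, then $\ell\to\infty$ and $\varepsilon\to0$.

Next take $m=0$, so that $N=3\ell+2$. A path from the depot of a part of type $(g,h)$ must reach the ends of both legs, so it costs at least $g+2h-1$. Hence $C^{seq}(F)\ge(K-1)(4\ell-2)$ for every $0$-optimal forest $F$. The same limits give $\frac43$. ∎

This completes the proof of Theorem III.1.

## V. Appendix

**Lemma V.1:** Let $m\ge3$ and $g\le m$. On a part of type $(g,h)$, the ties in steps 1–3 can be broken so that the resulting path costs at least $\frac92m+\frac32g+2h-2$.

*Proof:* Put $\alpha=\lfloor(m+g-1)/2\rfloor$, so that $1\le\alpha\le m-1$.

*The tree.* Let $T$ consist of the depot edge, the legs, and three edges from each diamond $j$. These are $s_{j-1}s_j$ and $s_{j-1}a_j$, together with $s_jb_j$ if $j\le\alpha$ and $s_{j-1}b_j$ if $j>\alpha$. When $T$ is rooted at the depot, each destination is entered by a cheapest edge available to it in the part. So $T$ is a minimum spanning tree.

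The set $S$ of step 2 consists of $s_0$, $s_\alpha$, all $a_j$ and $b_j$, and the ends of the nonempty legs. It also contains $s_m$, unless exactly one leg is nonempty.

*The matching.* Let $M$ consist of

$$s_0a_1,\qquad b_ja_{j+1}\ \ (1\le j<\alpha),\qquad b_\alpha s_\alpha,\qquad a_jb_j\ \ (\alpha<j\le m),$$

and, if $h\ge1$, the edge from $s_m$ to the end of the leg with $h$ vertices. Then $C(M)=m+\alpha+h\gamma$.

To show that $M$ is cheapest, take any matching on $S$ that exposes a single vertex $e$. Replace its edges by shortest paths in $H$, obtaining a multiset $J$. The odd vertices of $T+J$ are exactly the depot and $e$.

The edges $s_{j-1}s_j$ and $b_js_j$ form a cut $Q_j$ of $H$. The multigraph $T+J$ crosses $Q_j$ an odd number of times if and only if $Q_j$ separates $e$ from $s_0$. The tree $T$ crosses $Q_j$ twice if $j\le\alpha$ and once if $j>\alpha$.

At least one of $a_j,b_j$ is matched, so $J$ has an edge in every diamond. If $e\notin\{a_j,b_j\}$ and $J$ has just one edge in diamond $j$, then that edge is $a_jb_j$, and $J$ does not cross $Q_j$. There are two cases.

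- *$Q_\alpha$ separates $e$ from $s_0$.* Then $J$ crosses $Q_j$ for every $j\le\alpha$, so it has at least two edges in each of these diamonds. Its cost in the chain is at least $m+\alpha$. If $h\ge1$, some leg end is matched, which costs at least $h\gamma$ outside the chain. Thus $C(J)\ge C(M)$.
- *$Q_\alpha$ does not separate $e$ from $s_0$.* Then $J$ crosses $Q_j$ for every $j>\alpha$, so its cost in the chain is at least $\alpha+2(m-\alpha)$. The ends of all nonempty legs are matched, which costs at least $h\gamma+g-1$ outside the chain. Since $2\alpha\le m+g-1$, we again have $C(J)\ge C(M)$.

*The path.* An Eulerian path of $T+M$ is obtained as follows.

1. Go from the depot to $s_0$.
2. For $j=1,\dots,\alpha$, visit $a_j,s_{j-1},s_j,b_j$. Then return to $s_\alpha$.
3. For $j=\alpha+1,\dots,m$, visit $b_j,a_j,s_{j-1},s_j$.
4. If $h\ge1$, follow the leg with $h$ vertices and return to $s_m$ by the matching edge. Then follow the other leg.

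Within the chain, skipping a repeated visit replaces two unit edges by an edge $a_js_j$ or $b_\alpha b_{\alpha+1}$. Each of these costs 2, so nothing is saved. The only other skip is the return to $s_m$ when $h\ge1$, which saves $\gamma$. The resulting path therefore costs at least

$$3m+(m+\alpha)+(g+2h-1).$$

Substituting $\alpha\ge(m+g-2)/2$ proves the lemma. ∎

**Proof of Proposition II.3:** We use two theorems on directed multigraphs.

- (Mader [11].) Let $b$ be a vertex with equal in-degree and out-degree. Suppose that there are $q$ arc-disjoint paths from $u$ to $v$ for all distinct $u,v\ne b$. Then the arcs at $b$ can be grouped into pairs $(u,b),(b,v)$ so that replacing each pair by $(u,v)$, and deleting $b$, leaves a $q$-arc-connected graph.
- (Edmonds [12].) For any vertex $\omega$, a $q$-arc-connected graph contains $q$ arc-disjoint spanning trees directed towards $\omega$.

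Write the distribution of Proposition II.1 as the uniform distribution on a list of $q$ forests, with repetitions allowed. Superimpose these forests and identify all depots into one vertex $\omega$. Each destination has in-degree $q$ and out-degree at most $q$. Add arcs $(u,\omega)$ until every destination $u$ has out-degree $q$. By Proposition II.1, arcs are added only where $\pi_u=0$.

Every nonempty subset of $U$ is entered by each of the $q$ forests. In-degrees equal out-degrees, so the subset is also left by at least $q$ arcs. The graph is therefore $q$-arc-connected.

For $u,v\in U$, assign cost $C_{uv}$ to $(u,v)$, cost $\pi_u$ to $(u,\omega)$, and cost zero to $(\omega,v)$. The total cost of the graph is at most $qw^*$.

Apply Mader's theorem to the vertices of $U\setminus B$ one at a time, discarding loops. No replacement increases the cost. For a new arc between destinations, this is the triangle inequality. For a new arc into $\omega$, it is (3). A new arc out of $\omega$ costs nothing.

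By Edmonds' theorem, the remaining graph on $B\cup\{\omega\}$ contains a spanning tree directed towards $\omega$ of cost at most $w^*$. Let $R_B$ be the set of neighbors of $\omega$ in this tree, and let $\Phi_B$ be the forest obtained by deleting $\omega$. The cost of the tree is $C(\Phi_B)+\pi(R_B)$. ∎
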